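# Ranking with Bounded Noise on an Unknown Partial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of noisy sorting assumes that every comparison favors the better item, although in practice many pairs are too close to call or are manipulated. We study Bounded Noise on a Partial order (BNP). Each pair of $n$ items is compared with probability $p$. The comparable pairs of an unknown partial order are reported wrongly with pair-dependent probabilities at most $(1-\gamma)/2$. An adversary who has seen the data then rewrites all $I$ incomparable pairs, makes any number of helpful changes, and makes $k$ harmful changes. We prove that, for $\gamma\le1/2$, the minimax Kendall tau error is of order
$$\min\Big\{n^2,\ \frac{n}{p\gamma^2}+I+\frac{k}{p\gamma}\Big\}.$$
We attain this rate with a deterministic polynomial-time algorithm that knows none of $p,\gamma,I,k$. An incomparable pair therefore costs only a constant, however weak the signal is, whereas empirical risk minimization can pay order $1/\gamma$ for it. The same algorithm is minimax optimal under moderate stochastic transitivity with any Tsybakov-type margin condition.

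## 1. Introduction

When a ranking is learnt from pairwise comparisons, it is customary to assume that each comparison is at least slightly more likely to be right than wrong. Real comparisons often violate this assumption. A judge who cannot tell two similar items apart may decide by an irrelevant feature, and so be wrong systematically. Items that excel under different criteria may have no correct order. A participant in a tournament may throw games. Such comparisons carry no guarantee, and the learner is not told which ones they are.

Several noise models have been studied. In the simplest one, all comparisons are flipped with the same probability. In the general *noisy sorting* model, the flip probability depends on the pair and is at most $(1-\gamma)/2$, which is Massart's bounded noise condition. In the *imprecise comparison* model, close items are compared adversarially and all other comparisons are correct. Combining weak signals with adversarial pairs creates a new difficulty. One adversarial comparison outweighs about $1/\gamma$ honest ones, so corrupting an $O(\gamma)$ fraction of the pairs can move the best-fitting ranking far from the truth.

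In this paper, we require the noise to be bounded only on the comparable pairs of some unknown partial order. We call this *Bounded Noise on a Partial order* (BNP). We show that transitivity of the reliable pairs is enough to remove the factor $1/\gamma$. Our algorithm runs in polynomial time and has error $O(n/(p\gamma^2)+I+k/(p\gamma))$ (Theorem 1), and each of the three terms is necessary (Theorem 2). We know of no earlier estimator, efficient or not, with such a guarantee.

**Related Works:** Braverman and Mossel (2008) introduced noisy sorting and computed the best-fitting ranking from complete data in time $n^{O(\gamma^{-4})}$. Geissmann et al. (2025) obtained optimal dislocation in time $O(n\log n)$ for error probabilities below $1/4$.

The closest work is that of Mao, Weed and Rigollet (2018). They proved that the minimax rate of general noisy sorting is $\min\{n^2,n/(p\gamma^2)\}$, also against a helpful adversary, using an intractable estimator. Their efficient multistage algorithm loses a factor $\log n\log\log n$. Its guarantee requires equal flip probabilities, constant $\gamma$ and sampling with replacement, and they left the general case open. Their general model, sampled without replacement, is the special case $I=k=0$ of BNP. When $I>0$ the obstacle is statistical as well as computational (Proposition 4).

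Ajtai et al. (2016) studied imprecise comparisons without random noise. Makarychev et al. (2013) approximated the feedback arc set objective in a semi-random model. Agarwal et al. (2020) treated adversarial corruptions of the parametric Bradley–Terry model. Graf et al. (2024) estimated the level sets of strongly stochastically transitive matrices in polynomial time, optimally up to logarithmic factors. Our Corollary 2 needs only moderate transitivity, under which the matrix itself cannot be estimated consistently (Shah et al., 2017).

Several of our tools are borrowed.

- Choosing an equilibrium of a skew-symmetric game is the idea of maximal lotteries (Fishburn, 1984). Evaluating a predictor only where it does not abstain is the idea of specialists (Freund et al., 1997).
- Hazan et al. (2012) learned orders through a semidefinite relaxation based on a dyadic decomposition. Our tiling is the near-field and far-field decomposition of Greengard and Rokhlin (1987).
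- Guédon and Vershynin (2016) applied Grothendieck's inequality to sparse random graphs. We separate large and small coordinates in the manner of Feige and Ofek (2005).
- Refinement in stages and the $O(n)$ local entropy of rankings appear in Mao et al. (2018). Our acceptance rule is a form of the method of Lepski (1991).

**Organization:** Sec. 2 defines the model. Sec. 3 develops the algorithm and its guarantee. Sec. 4 gives lower bounds and consequences, and Sec. 5 concludes. The proofs are collected in the supplementary material after the references.

## 2. Problem Setup

There are $n\ge2$ items. A *ranking* is a bijection $\pi:[n]\to\{0,\dots,n-1\}$, where better items receive larger values. The Kendall tau distance $\tau(\sigma,\pi)$ counts the pairs that $\sigma$ and $\pi$ order differently. Diaconis and Graham (1977) showed that
$$\tau(\sigma,\pi)\le\|\sigma-\pi\|_1\le2\tau(\sigma,\pi).\tag{1}$$

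A *comparison matrix* is a skew-symmetric matrix $Y\in\{-1,0,1\}^{n\times n}$. The value $Y_{ij}=1$ means that $i$ beat $j$, and $Y_{ij}=0$ means that they were not compared. We fix $p,\gamma\in(0,1]$ and make one assumption throughout.

**Assumption 1.** The variables $(Y_{ij})_{i<j}$ are independent, and $\Pr(Y_{ij}\ne0)\le p$.

**Definition 1.** A strict partial order $\succ$ on $[n]$ is *$\gamma$-reliable* if $\mathbb E Y_{ij}\ge p\gamma$ whenever $i\succ j$. We write $I(\succ)$ for its number of unordered incomparable pairs. A ranking $\pi$ *extends* $\succ$ if $i\succ j$ implies $\pi_i>\pi_j$.

If each pair is observed with probability exactly $p$, we call $\mathbb EY_{ij}/p$ the *margin* of $(i,j)$. Reliability then says that each comparable pair has flip probability at most $(1-\gamma)/2$.

The learner does not see $Y$. It sees a comparison matrix $\widetilde Y$ chosen by an adversary who knows $Y$. The number of *harmful changes* is
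$$k(\succ)=\#\{(i,j): i\succ j,\ \widetilde Y_{ij}<Y_{ij}\}.$$
Changes to incomparable pairs are not counted. Neither is correcting or deleting a wrong outcome, or inserting a correct one.

Our upper bound controls the distance to every ranking that extends $\succ$. Our lower bound holds for the smaller loss that counts only the relations of $\succ$ violated by the output. We write $W=Y-\mathbb EY$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 3. Ranking with BNP

The algorithm repeatedly halves a bound on the error of its current ranking. Sec. 3.1 introduces a game between labelings that may abstain. Sec. 3.2 defines a convex class on which the game can be solved. Sec. 3.3 shows that the class contains a labeling that uses only reliable pairs. Sec. 3.4 bounds the noise, and Sec. 3.5 assembles the algorithm.

### 3.1 Comparing Partial Labelings

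Let $E$ be a set of ordered pairs that contains at most one orientation of each pair. A *partial labeling* is a pair $X=(X^+,X^-)$ of nonnegative vectors indexed by $E$ with $X^++X^-\le1$. It puts weight $X^+_{ij}$ on "$i$ is better" and weight $X^-_{ij}$ on "$j$ is better", and abstains with the remaining weight. Define the abstention and the conflict by
$$\mathrm{ab}(X)=\sum_{E}(1-X^+_{ij}-X^-_{ij}),\qquad \mathrm{conf}(Z,X)=\sum_E(Z^+_{ij}X^-_{ij}+Z^-_{ij}X^+_{ij}).$$
For a skew-symmetric matrix $M$, define the payoff
$$G_M(Z,X)=\sum_E M_{ij}\,(Z^+_{ij}X^-_{ij}-Z^-_{ij}X^+_{ij}).$$
It measures the support for $Z$ against $X$ on the pairs where they conflict. It is bilinear, and $G_M(X,X)=0$.

**Definition 2.** A partial labeling $Z$ is *sound* for $\succ$ if it is $\{0,1\}$-valued, $Z^+_{ij}=1$ implies $i\succ j$, and $Z^-_{ij}=1$ implies $j\succ i$.

**Lemma 1.** If $\succ$ is $\gamma$-reliable and $Z$ is sound for $\succ$, then every partial labeling $X$ satisfies
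$$G_{\widetilde Y}(Z,X)\ge p\gamma\,\mathrm{conf}(Z,X)+G_W(Z,X)-2k(\succ).$$

The outcomes on incomparable pairs do not enter this bound. Up to noise and harmful changes, a labeling that no competitor beats must have little conflict with every sound competitor. The learner never has to identify a sound labeling.

### 3.2 Building a Convex Class around a Ranking

Set $h=2^{12}$, $H=2^{22}$ and $\Lambda=2H+3$. Fix a ranking $\sigma$ and a *width* $w\in\{1,2,4,\dots\}$, and put
$$D=Hnw.$$
The *scales* are $m=w,2w,4w,\dots$. Block $a$ at scale $m$ is the set $\{i:\lfloor\sigma_i/m\rfloor=a\}$. A *tile* at scale $m$ is a product $T=A\times B$ of nonempty blocks whose indices satisfy
$$a-b\ \ge\ h\ >\ \lfloor a/2\rfloor-\lfloor b/2\rfloor.$$
We write $m_T$ for its scale and take $E$ to be the union of all tiles.

**Lemma 2.** The tiles are disjoint and contain all but at most $hnw$ of the pairs $(i,j)$ with $\sigma_i>\sigma_j$. At scale $m$ there are at most $hn/m$ tiles, and each item takes part in at most $2h$ of them.

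A *representation* of a matrix $V\in\mathbb R^{A\times B}$ is an identity
$$V_{ij}=\alpha_i+\beta_j+Q_{ij}\qquad(i\in A,\ j\in B),$$
where $\alpha_i,\beta_j\in[0,1]$ and $Q$ is a positive semidefinite matrix indexed by $A\cup B$ with diagonal entries at most $\Lambda$. Its cost is $\sum_i\alpha_i+\sum_j\beta_j+\operatorname{tr}Q$. Let $\Gamma(V)$ be the least cost of a representation, or $\infty$ if there is none.

Write $X_T^\pm$ for the restriction of $X^\pm$ to $T$. The class $\mathcal K(\sigma,w)$ consists of the partial labelings that satisfy
$$\mathrm{ab}(X)\le\frac D{32},\qquad \sum_T m_T\big[\Gamma(1-X_T^+)+\Gamma(X_T^-)\big]\le16h(\Lambda+1)D.\tag{2}$$
The first constraint forces $X$ to label most pairs. The second limits the complexity of its departure from $\sigma$.

**Lemma 3.** The class $\mathcal K(\sigma,w)$ is nonempty, compact and convex. For $w<2n$, one can find in deterministic time $\mathrm{poly}(n)$ a member $\widehat X$ such that
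$$G_{\widetilde Y}(Z,\widehat X)\le1\quad\text{for all }Z\in\mathcal K(\sigma,w).\tag{3}$$

### 3.3 Placing a Sound Labeling in the Class

Transitivity enters through the next lemma. Let $l_i=\#\{j:i\succ j\}$ and $u_i=n-1-\#\{j:j\succ i\}$.

**Lemma 4.** We have $\sum_i(u_i-l_i)=2I(\succ)$, and $\pi_i\in[l_i,u_i]$ for every $\pi$ that extends $\succ$. If $l_i>u_j$, then $i\succ j$.

Call a triple $(\succ,\pi,\sigma)$ *$w$-admissible* if $\succ$ is $\gamma$-reliable, $\pi$ extends $\succ$, $I(\succ)\le nw$, and $\|\sigma-\pi\|_1\le D$. Its *sketch* is the list of rounded positions and intervals
$$s_i=w\lfloor\sigma_i/w\rfloor,\qquad J_i=\big[\,w\lfloor l_i/w\rfloor,\ w\lceil u_i/w\rceil\,\big]\qquad(i\in[n]).$$
The sketch determines the tiles, and hence the class $\mathcal K(\sigma,w)$.

**Proposition 1.** For every $w$-admissible triple, $\mathcal K(\sigma,w)$ contains a labeling $Z$ that is sound for $\succ$ and is determined by the sketch. For each $w$, the admissible triples have at most $e^{54n}$ different sketches.

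### 3.4 Controlling the Noise Uniformly

Using fresh data in each round would not give independence, because the adversary can make early data depend on later data. We therefore bound the noise for all sketches at once, beginning with one tile.

**Lemma 5.** There is an absolute constant $K_0$ with the following property. Let $A,B$ be disjoint sets of size at most $m$. Let $N\in\mathbb R^{A\times B}$ have independent centered entries with $|N_{ij}|\le2$ and variances at most $p$. Suppose that $K=p\gamma^2m\ge K_0$, and put $\lambda=p\gamma mK^{-1/4}$. Then
$$\mathbb E\sup_V\big\{\langle N,V\rangle-\lambda\Gamma(V)\big\}\le C\lambda m/K.$$

The right side equals $Cp\gamma m^2K^{-5/4}$. Because the exponent $5/4$ exceeds one, summing over the scales produces no logarithm.

**Proposition 2.** There is an absolute constant $K_1>1$ such that the following holds with probability at least $1-e^{-n}$. Take any width $w<2n$ with $p\gamma^2w\ge K_1$, any $w$-admissible triple, and its labeling $Z$ from Proposition 1. Then every $X\in\mathcal K(\sigma,w)$ with $\mathrm{conf}(Z,X)\ge D/32$ satisfies
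$$|G_W(Z,X)|\le\tfrac12p\gamma\,\mathrm{conf}(Z,X).$$

### 3.5 Ranking Without Knowing the Parameters

Neither (2) nor (3) involves $p$, $\gamma$, $I$ or $k$. These parameters only determine the width at which the refinement stops being valid. We run through all widths and limit the movement allowed in each round, so that the invalid rounds do little damage.

---

**Algorithm 1: Ranking with BNP**

**Input:** the comparison matrix $\widetilde Y$.

1. Let $\sigma$ be any ranking.
2. For $w=2^{\lceil\log_2n\rceil},\dots,4,2,1$:
   1. Find $\widehat X\in\mathcal K(\sigma,w)$ satisfying (3).
   2. Give item $i$ the score $\sum_{j:(i,j)\in E}\widehat X^+_{ij}+\sum_{j:(j,i)\in E}\widehat X^-_{ji}$.
   3. Let $\sigma'$ rank the items by increasing score, breaking ties by index.
   4. If $\|\sigma'-\sigma\|_1\le2Hnw$, replace $\sigma$ by $\sigma'$.
3. Return $\hat\pi=\sigma$.

---

**Proposition 3.** Suppose that the event of Proposition 2 holds. Consider a round in which $(\succ,\pi,\sigma)$ is $w$-admissible, $p\gamma^2w\ge K_1$ and $k(\succ)\le p\gamma nw$. Then $\|\sigma'-\pi\|_1\le D/2$.

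Iterating this proposition gives the main result.

**Theorem 1.** Algorithm 1 is deterministic and runs in time $\mathrm{poly}(n)$. Under Assumption 1, the following holds with probability at least $1-e^{-n}$ over $Y$. For every comparison matrix $\widetilde Y$, every $\gamma$-reliable partial order $\succ$ and every ranking $\pi$ that extends it,
$$\tau(\hat\pi,\pi)\le C\Big(\frac n{p\gamma^2}+I(\succ)+\frac{k(\succ)}{p\gamma}\Big).$$

The statement is uniform in $\succ$, so the adversary may also choose the partial order after seeing $Y$. Since $n^2e^{-n}\le1$, the bound holds in expectation as well when $I(\succ)$ and $k(\succ)$ are replaced by deterministic upper bounds.

## 4. Optimality and Consequences

In this section every pair is observed in $Y$ with probability exactly $p$.

### 4.1 Lower Bounds

**Theorem 2.** Let $\gamma\le1/2$ and let $I_0,k_0\ge0$ be integers. For every estimator, possibly randomized, there are a distribution of $Y$, a $\gamma$-reliable order with $I(\succ)\le I_0$, and an adversary with $k(\succ)\le k_0$ such that the expected number of relations of $\succ$ violated by the output is at least
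$$c\min\Big\{n^2,\ \frac n{p\gamma^2}+I_0+\frac{k_0}{p\gamma}\Big\}.$$

The first term in the sum is due to Mao et al. (2018). When $p=1$, the other two terms show the value of transitivity. Corrupting an arbitrary set of pairs costs order $1/\gamma$ per pair, but the cost is constant if the remaining pairs form a partial order.

Empirical risk minimization does not enjoy this improvement.

**Proposition 4.** Fix $p=1$ and $\gamma\le1/3$. For infinitely many $n$ there is an instance with a $\gamma$-reliable order satisfying $I(\succ)\le2\gamma n^2$ and $k(\succ)=0$ on which, with probability tending to one, every ranking with the fewest disagreements with $\widetilde Y$ violates at least $n^2/18$ relations of $\succ$.

On these instances Algorithm 1 has error $O(\gamma n^2+n/\gamma^2)$.

### 4.2 Special Cases

**Corollary 1.** Algorithm 1 has the following guarantees with probability at least $1-e^{-n}$. Unlimited helpful changes are allowed in both cases.

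1. *Imprecise comparisons.* Suppose $\pi$ sorts the items by values $\theta_i$. Suppose that, for some $\delta\ge0$, all pairs with $\theta_i-\theta_j>\delta$ have margin at least $\gamma$, and the adversary controls the other $I$ pairs. Then $\tau(\hat\pi,\pi)\le C(n/(p\gamma^2)+I)$.
2. *Corrupted items.* Suppose all pairs with $\pi_i>\pi_j$ have margin at least $\gamma$. After seeing $Y$, the adversary selects $t$ items and rewrites all their comparisons. Then $\tau(\hat\pi,\pi)\le C(n/(p\gamma^2)+tn)$.

Thus an $\varepsilon$ fraction of corrupted items costs an $O(\varepsilon)$ fraction of the pairs, even when $\gamma$ is far smaller than $\varepsilon$. The case $t=0$ attains the semi-random rate of Mao et al. (2018) in polynomial time.

Finally, we consider margins with no positive lower bound. The margins $\Delta_{ij}$ are *moderately stochastically transitive* with respect to $\pi$ if $\Delta_{ij}\ge0$ whenever $\pi_i>\pi_j$, and $\Delta_{il}\ge\min(\Delta_{ij},\Delta_{jl})$ whenever $\pi_i>\pi_j>\pi_l$. This includes the Bradley–Terry, Thurstone and strongly transitive models.

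For $\psi:(0,1/2]\to[0,\infty)$, let $\mathcal M(\psi)$ be the set of such models in which, for every $\gamma\le1/2$, at most $n\psi(\gamma)$ pairs with $\pi_i>\pi_j$ have $\Delta_{ij}<\gamma$. Here there is no adversary.

**Corollary 2.** Let
$$R=\min\Big\{n,\ \inf_{0<\gamma\le1/2}\Big(\frac1{p\gamma^2}+\psi(\gamma)\Big)\Big\}.$$
Algorithm 1 has expected Kendall tau error at most $CnR$ on $\mathcal M(\psi)$. Every estimator has expected error at least $cnR$ on some member of $\mathcal M(\psi)$.

For the Tsybakov-type condition $\psi(\gamma)=n\gamma^\alpha$ with $\alpha>0$ and $np\ge2^{\alpha+2}$, the rate is $n^2(np)^{-\alpha/(\alpha+2)}$.

## 5. Conclusion

We determined the minimax rate of ranking when only an unknown partial order is reliable, and attained it with a polynomial-time algorithm that needs no model parameters. The algorithm compares partial labelings only where they conflict, which prevents incomparable pairs from outvoting weak but reliable ones.

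Our constants are very large and the algorithm uses general semidefinite programming, so a practical version remains to be found. It would also be interesting to bound the displacement of each individual item under BNP.

## References

- Agarwal, A., Agarwal, S., Khanna, S., and Patil, P. Rank aggregation from pairwise comparisons in the presence of adversarial corruptions. *ICML*, 2020.
- Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms*, 2016.
- Braverman, M. and Mossel, E. Noisy sorting without resampling. *SODA*, 2008.
- Diaconis, P. and Graham, R. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B*, 1977.
- Feige, U. and Ofek, E. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms*, 2005.
- Fishburn, P. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.
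- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. *STOC*, 1997.
- Geissmann, B., Leucci, S., Liu, C.-H., and Penna, P. An optimal sorting algorithm for persistent random comparison faults. arXiv:2508.19785, 2025.
- Graf, M., Carpentier, A., and Verzelen, N. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356, 2024.
- Greengard, L. and Rokhlin, V. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Relat. Fields*, 2016.
- Hazan, E., Kale, S., and Shalev-Shwartz, S. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.
- Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
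- Makarychev, K., Makarychev, Y., and Vijayaraghavan, A. Sorting noisy data with partial information. *ITCS*, 2013.
- Mao, C., Weed, J., and Rigollet, P. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018.
- Massart, P. About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.*, 2000.
- Shah, N., Balakrishnan, S., Guntuboyina, A., and Wainwright, M. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inf. Theory*, 2017.

---

# Supplementary Material

## A. Standard Inequalities

**Grothendieck.** For a real matrix $M$ and vectors $f_i,f'_j$ of norm at most one,
$$\sum_{ij}M_{ij}\langle f_i,f'_j\rangle\le2\max_{\varepsilon_i,\varepsilon'_j\in\{\pm1\}}\sum_{ij}M_{ij}\varepsilon_i\varepsilon'_j.$$

**Bernstein.** Consider a sum of independent centered variables, each bounded in absolute value by $b$, with total variance at most $v$. It exceeds $\sqrt{2vu}+bu$ with probability at most $e^{-u}$.

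**Talagrand** (see Massart, 2000). Let $\xi_e$ be independent centered variables with $|\xi_e|\le2$, and let $\mathcal F$ be a set of vectors with entries in $[-1,1]$. Put $S=\sup_{f\in\mathcal F}|\sum_ef_e\xi_e|$ and $v=\sup_{f\in\mathcal F}\sum_ef_e^2\operatorname{Var}\xi_e$. With probability at least $1-e^{-u}$,
$$S\le2\mathbb ES+C(\sqrt{vu}+u).$$

**Bretagnolle–Huber.** Any two distributions satisfy $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.

## B. Proofs for Section 3

### B.1 Proof of Lemma 1

Only pairs labeled by $Z$ contribute to the payoff or the conflict. Orient each such pair as $e=(i,j)$ with $i\succ j$, and let $x_e\in[0,1]$ be its contribution to $\mathrm{conf}(Z,X)$. By skew-symmetry,
$$G_M(Z,X)=\sum_eM_ex_e.\tag{4}$$
Each of these pairs has $Y_e\ge p\gamma+W_e$. Moreover, $\widetilde Y_e\ge Y_e$ except on at most $k(\succ)$ pairs, where $\widetilde Y_e\ge Y_e-2$. Multiply by $x_e$ and sum. ∎

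### B.2 Proof of Lemma 2

For $\sigma_i>\sigma_j$, let $g_m=\lfloor\sigma_i/m\rfloor-\lfloor\sigma_j/m\rfloor$. Then $g_{2m}\le\lceil g_m/2\rceil\le g_m$, and $g_m=0$ for large $m$. The pair lies in a tile at scale $m$ exactly when $g_m\ge h>g_{2m}$.

If $g_w\ge h$, this happens at exactly one scale. Otherwise it happens at no scale and $\sigma_i-\sigma_j<hw$. There are at most $hnw$ pairs of the latter kind.

The indices of a tile satisfy $h\le a-b\le2h-1$. Each block is therefore the upper block of at most $h$ tiles and the lower block of at most $h$ tiles. A lower block has exactly $m$ items, so there are at most $n/m$ lower blocks. ∎

### B.3 Proof of Lemma 3

If there are no tiles, there is nothing to prove. Otherwise, use as variables a representation $(\alpha^+,\beta^+,Q^+)$ of $1-X_T^+$ and a representation $(\alpha^-,\beta^-,Q^-)$ of $X_T^-$ for every tile.

All constraints are linear or semidefinite in these variables. They define a compact convex set $\Omega$ of polynomial dimension and radius, and $\mathcal K=\mathcal K(\sigma,w)$ is an affine image of $\Omega$.

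Let $\delta=1/(10n^2)$. Set every entry of $\alpha^+$ to $3\delta$ and every entry of $\alpha^-$ and $\beta^\pm$ to $\delta$, and let $Q^\pm$ be $\delta$ times the identity. Then $1-X^+=4\delta$ and $X^-=2\delta$. The left sides of (2) are at most $\delta n^2$ and $20\delta hn^2$. Every constraint has slack at least $\delta$, so $\Omega$ contains a known ball of inverse polynomial radius.

By the minimax theorem,
$$\min_{X\in\mathcal K}\max_{Z\in\mathcal K}G_{\widetilde Y}(Z,X)=\max_{Z\in\mathcal K}\min_{X\in\mathcal K}G_{\widetilde Y}(Z,X)\le0,$$
where the inequality follows by taking $X=Z$.

The function $\max_ZG_{\widetilde Y}(Z,X)$ is convex and $\mathrm{poly}(n)$-Lipschitz in the variables that describe $X$. It can be evaluated to any accuracy by maximizing an affine function over $\Omega$. The ellipsoid method (Grötschel et al., 1988, Ch. 4) therefore minimizes it over $\Omega$ to any inverse polynomial accuracy in deterministic polynomial time. A small move toward the center of the known ball makes the resulting point exactly feasible while preserving (3). ∎

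### B.4 Proof of Lemma 4

The number of items incomparable with $i$ is $u_i-l_i$. An extension places at least $l_i$ items below $i$ and at least $n-1-u_i$ items above it. This proves the first two claims.

Suppose that $i\succ j$ fails. By transitivity, the sets $\{x:i\succ x\}$ and $\{x:x\succ j\}$ are disjoint, and neither contains $i$. Hence $l_i+(n-1-u_j)\le n-1$, that is, $l_i\le u_j$. ∎

### B.5 Proof of Proposition 1

Let $r_i$ be the length of $J_i$, and let $d_i=\max_{x\in J_i}|x-s_i|$. We have $r_i\le u_i-l_i+2w$. Since $\pi_i\in J_i$, we also have $d_i\le w+|\sigma_i-\pi_i|+r_i$. Thus
$$\sum_ir_i\le4nw,\qquad\sum_id_i\le D+5nw\le2D.\tag{5}$$
Write $J>J'$ if the interval $J$ lies strictly to the right of $J'$. By Lemma 4, $J_i>J_j$ implies $i\succ j$.

**Construction.** Fix a tile $T=A\times B$ at scale $m$ with block indices $a,b$. Define the enlarged intervals
$$\bar A=[(a-1)m,(a+2)m],\qquad\bar B=[(b-1)m,(b+2)m].$$
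Then $\bar A>\bar B$.

Call an item $i$ of the tile *displaced* if $d_i>m$. If $i\in A$ is not displaced, then $J_i\subseteq\bar A$, and the same holds for $B$. Let $\nu_T$ be the number of displaced items of $T$. Lemma 2, (5) and a geometric sum over the scales give
$$\sum_Tm_T\nu_T\le\sum_i\sum_{m<d_i}2hm\le4h\sum_id_i\le8hD.\tag{6}$$

Let $F(x)$ be the number of displaced items $i$ of the tile with $\min J_i\le x$. Put $g(x)=\lfloor HF(x)/m\rfloor$. The function $g$ is nondecreasing and takes values in $\{0,\dots,2H\}$.

Label each $(i,j)\in T$ as follows, abstaining whenever no label is prescribed.

1. If neither item is displaced, use $+$.
2. If only $i$ is displaced, use $+$ when $J_i>\bar B$ and $-$ when $J_i<\bar B$. If only $j$ is displaced, use $+$ when $\bar A>J_j$ and $-$ when $\bar A<J_j$.
3. If both are displaced, use $+$ when $g(\min J_i)>g(\max J_j)$ and $-$ when $g(\max J_i)<g(\min J_j)$.

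In every case the label $+$ implies $J_i>J_j$ and the label $-$ implies $J_j>J_i$. The resulting labeling $Z$ is therefore sound, and it depends only on the sketch.

**Abstention.** Under rule 2, a displaced item $i$ causes at most $m$ abstentions in a tile. It does so only when $J_i$ meets the enlarged interval of the opposite block, which forces $d_i\ge(h-2)m$.

At a scale $m\ge r_i$, at most five enlarged intervals meet $J_i$. At a scale $m<r_i$, the item takes part in at most $2h$ tiles. Summing over the scales, rule 2 contributes at most
$$\sum_i\Big(\frac{10d_i}{h-2}+4hr_i\Big)\le\frac{20D}{h-2}+16hnw.$$

Under rule 3, first consider pairs whose intervals intersect. If $J_i\cap J_j\neq\emptyset$ and $r_j\le r_i$, then $|\pi_i-\pi_j|\le2r_i$. Over all tiles there are thus at most $\sum_i4r_i\le16nw$ such pairs.

Any other abstention under rule 3 involves displaced items $x,y$ of a tile with $J_y>J_x$ and $g(\min J_y)=g(\max J_x)$. Fix $x$, and among these $y$ take one with the largest $\min J_y$. The difference $F(\min J_y)-F(\max J_x)$ counts all of them, and it is less than $m/H$. By (6), these abstentions number at most $8hD/H$. Altogether,
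$$\mathrm{ab}(Z)\le\Big(\frac{20}{h-2}+\frac{16(h+1)}H+\frac{8h}H\Big)D<0.029D<\frac D{32}.$$

**Cost.** Let $V$ be $Z_T^-$ or $1-Z_T^+$. It vanishes on pairs with no displaced item. If only $i$ is displaced, it equals a value $\alpha_i\in\{0,1\}$ that does not depend on $j$. If only $j$ is displaced, it equals a value $\beta_j\in\{0,1\}$ that does not depend on $i$. Set $\alpha$ and $\beta$ to zero on undisplaced items.

Then $V_{ij}-\alpha_i-\beta_j$ vanishes unless both items are displaced. In that case it has the form $\phi(g_i,g_j)-\alpha_i-\beta_j$. Here $\phi$ is $\{0,1\}$-valued, and $g_i,g_j\in\{0,\dots,2H\}$ are the values of $g$ at the relevant endpoints.

For displaced items $i\in A$ and $j\in B$, put
$$f_i=(e_{g_i},\,-\alpha_i,\,-1),\qquad f_j=(\phi(\cdot,g_j),\,1,\,\beta_j),$$
where $e_{g_i}$ is a standard basis vector of $\mathbb R^{2H+1}$. Give all other items the zero vector. The Gram matrix $Q$ of these vectors has diagonal entries at most $\Lambda$ and completes a representation of $V$.

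Hence $\Gamma(V)\le(\Lambda+1)\nu_T$. Together with (6), this gives the second constraint in (2), so $Z\in\mathcal K(\sigma,w)$.

**Counting.** Fix one admissible triple $(\succ^0,\pi^0,\sigma^0)$, if there is any, and let $(\succ,\pi,\sigma)$ be another. A pair that is comparable in both orders has the same orientation in both, namely the one given by the sign of $\mathbb EY_{ij}$. Therefore $\tau(\pi,\pi^0)\le2nw$, and $\|\pi-\pi^0\|_1\le4nw$ by (1).

Consider the three integer vectors $(s_i/w)_i$, $(\min J_i/w)_i$ and $(\max J_i/w)_i$. By admissibility and (5), each is within $\ell_1$ distance $(H+6)n\le2Hn$ of $(\lfloor\pi_i^0/w\rfloor)_i$. The number of integer vectors in such a ball is at most
$$2^n\binom{n+2Hn}n\le\big(2e(1+2H)\big)^n\le e^{18n}.$$
There are thus at most $e^{54n}$ sketches. ∎

### B.6 Proof of Lemma 5

Pad $N$ with zeros to size $m\times m$. Put $q=pm$, so that
$$K\le q\le m,\qquad\lambda=\sqrt q\,K^{1/4}\ge K^{3/4}.$$
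We bound the three parts of a representation separately.

**The vectors $\alpha$ and $\beta$.** Let $\rho_i$ be the $i$th row sum of $N$. Then $\mathbb E\rho_i^4\le3q^2+4q\le7q^2$. Hence
$$\mathbb E\sup_{\alpha\in[0,1]^m}\sum_i\alpha_i(\rho_i-\lambda)\le\sum_i\frac{\mathbb E\rho_i^4}{\lambda^3}\le\frac{7mq^2}{\lambda^3}=\frac{7\lambda m}K.$$
The same bound holds for the columns.

**The matrix $Q$.** Write $Q$ as the Gram matrix of vectors $f_i$ with $\|f_i\|^2\le\Lambda$. Apply Grothendieck's inequality to the matrix $(N_{ij}\|f_i\|\|f_j\|)$. Using the maximizing signs, set $x_i=\varepsilon_i\|f_i\|/\sqrt\Lambda$ and $y_j=\varepsilon'_j\|f_j\|/\sqrt\Lambda$. This shows that
$$\sum_{i\in A,\,j\in B}N_{ij}Q_{ij}-\lambda\operatorname{tr}Q\le2\Lambda S,$$
where
$$S=\sup_{x,y\in[-1,1]^m}\Big\{x^\top Ny-\frac\lambda2\big(\|x\|^2+\|y\|^2\big)\Big\}.$$
It remains to prove that $\mathbb ES\le C\lambda m/K$.

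Consider the grid of multiples of $1/\lceil K\rceil$ in $[-1,1]$. For $K\ge2$ it has at most $4K$ points. Round the coordinates of $x$ and $y$ to adjacent grid points, independently and without bias. In expectation, this preserves $x^\top Ny$ and increases $\|x\|^2+\|y\|^2$ by at most $m/(2K^2)$. Thus $S\le S'+\lambda m/K^2$, where $S'$ is the supremum over grid vectors.

For grid vectors $x,y$, put $t=\|x\|^2+\|y\|^2\le2m$. Let $x',y'$ retain only the coordinates of absolute value above $K^{-1/3}$. Let $\kappa$ be the total number of retained coordinates, so that $\kappa\le\min(2m,tK^{2/3})$. Both $x'y'^\top$ and $xy^\top-x'y'^\top$ have Frobenius norm at most $t/2$. Their entries are bounded by $1$ and $K^{-1/3}$, respectively.

Put $\ell=\log(8K^2)$ and fix $z>0$. We use Bernstein's inequality twice.

- Apply it to $\langle N,xy^\top-x'y'^\top\rangle$ with $u=2m\ell+z$. There are at most $(4K)^{2m}\le e^{2m\ell}$ grid pairs, so the total failure probability is at most $e^{-z}$.
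- Apply it to $\langle N,x'y'^\top\rangle$ with $u=\kappa\ell+m/K+z$. The sum of $e^{-\kappa\ell}$ over distinct pairs $(x',y')$ is at most $(1+4Ke^{-\ell})^{2m}\le e^{m/K}$. The total failure probability is again at most $e^{-z}$.

Both values of $u$ are at most $3m\ell+z$. So, with probability at least $1-2e^{-z}$, all grid pairs satisfy
$$x^\top Ny\le t\big(\sqrt{6q\ell}+2\ell K^{2/3}\big)+t\sqrt{2pz}+4m\ell K^{-1/3}+\frac{2m}K+4z.$$

If $K_0$ is large enough, the first term is at most $\lambda t/4$. Since $t\le2m$, the second term is at most $2\sqrt{tqz}\le\lambda t/4+4qz/\lambda$. Furthermore,
$$\frac q\lambda\le\lambda,\qquad1\le\lambda\le\frac{\lambda m}K,\qquad m\ell K^{-1/3}\le CmK^{-1/4}\le\frac{C\lambda m}K.$$
It follows that $S'\le C(1+z)\lambda m/K$ with probability at least $1-2e^{-z}$. Integrating over $z$ completes the proof. ∎

### B.7 Proof of Proposition 2

Fix $w$ and the sketch of an admissible triple. Then $Z$ and $\mathcal K=\mathcal K(\sigma,w)$ are deterministic. Put $K=p\gamma^2w$ and $K_m=Km/w$, and assume $K_1\ge K_0$.

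With $\circ$ denoting the entrywise product,
$$G_W(Z,X)=\sum_T\Big[\langle W_T\circ Z_T^+,X_T^-\rangle+\langle W_T\circ Z_T^-,1-X_T^+\rangle\Big]-\sum_EW_{ij}Z^-_{ij}.$$
The last sum has mean zero and does not depend on $X$. Apply Lemma 5 to the matrices $W_T\circ Z_T^\pm$. At scale $m$ its parameter satisfies $\lambda\le p\gamma mK^{-1/4}$. By (2) and Lemma 2,
$$\mathbb E\sup_{X\in\mathcal K}G_W(Z,X)\le16h(\Lambda+1)\,p\gamma DK^{-1/4}+\sum_m\frac{hn}m\,Cp\gamma m^2K_m^{-5/4}\le Cp\gamma DK^{-1/4}.$$
Here we used $\sum_mm(m/w)^{-5/4}\le Cw$.

The same bound holds for $-W$. Both suprema are nonnegative because $Z\in\mathcal K$. Therefore
$$S=\sup\big\{|G_W(Z,X)|:X\in\mathcal K,\ \mathrm{conf}(Z,X)\le D/32\big\}$$
satisfies $\mathbb ES\le Cp\gamma DK^{-1/4}$.

By (4), each sum in this supremum has coefficients in $[0,1]$ and variance at most $p\,\mathrm{conf}(Z,X)\le pD$. Talagrand's inequality gives, with probability at least $1-e^{-56n}$,
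$$S\le C\big(p\gamma DK^{-1/4}+\sqrt{pDn}+n\big).$$
Since $D\ge nw$, we have $\sqrt{pDn}\le p\gamma D/\sqrt K$ and $n\le p\gamma D/K$. Hence $S\le p\gamma D/64$ once $K_1$ is a large enough absolute constant.

There are at most $e^n$ widths and at most $e^{54n}$ sketches for each width. The bound therefore holds for all of them with probability at least $1-e^{-n}$.

Now let $X\in\mathcal K$ have $\mathrm{conf}(Z,X)\ge D/32$, and put $\theta=D/(32\,\mathrm{conf}(Z,X))$. The labeling $X_\theta=(1-\theta)Z+\theta X$ lies in $\mathcal K$. Since $\mathrm{conf}(Z,Z)=0$ and $G_W(Z,Z)=0$, we have $\mathrm{conf}(Z,X_\theta)=D/32$ and $G_W(Z,X_\theta)=\theta G_W(Z,X)$. Thus
$$|G_W(Z,X)|\le S/\theta\le\tfrac12p\gamma\,\mathrm{conf}(Z,X).\qquad∎$$

### B.8 Proof of Proposition 3

Let $Z$ be the labeling from Proposition 1. Suppose that $\mathrm{conf}(Z,\widehat X)\ge D/32$. Then (3), Lemma 1 and Proposition 2 give
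$$1\ge G_{\widetilde Y}(Z,\widehat X)\ge\frac{p\gamma D}{64}-2k(\succ)\ge(2^{16}-2)\,p\gamma nw.$$
This is impossible, because $p\gamma nw\ge K_1>1$. Hence $\mathrm{conf}(Z,\widehat X)<D/32$.

For $e\in E$, let $\varepsilon_e$ be the weight that $\widehat X$ does not put on the orientation given by $\pi$. This weight is either abstention or weight on the wrong orientation. Weight on the wrong orientation counts as conflict whenever $Z$ labels $e$, because $Z$ is sound and $\pi$ extends $\succ$. Therefore
$$\sum_{e\in E}\varepsilon_e\le\mathrm{ab}(\widehat X)+\mathrm{ab}(Z)+\mathrm{conf}(Z,\widehat X)\le\frac{3D}{32}.$$

Let $\hat s$ be the vector of scores. The vector $\pi$ is obtained by giving one point to the better item of each pair. A pair $e\in E$ thus contributes at most $2\varepsilon_e$ to $\|\hat s-\pi\|_1$, and a pair outside all tiles contributes at most $1$. By Lemma 2,
$$\|\hat s-\pi\|_1\le\frac{3D}{16}+hnw\le\frac D4.$$

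Sorting minimizes the $\ell_1$ distance to $\hat s$ among all rankings. Hence $\|\sigma'-\pi\|_1\le2\|\hat s-\pi\|_1\le D/2$. ∎

### B.9 Proof of Theorem 1

There are $O(\log n)$ rounds, so the running time follows from Lemma 3.

Suppose that the event of Proposition 2 holds. This event depends on $Y$ alone. Fix $\widetilde Y$, $\succ$ and $\pi$, and let
$$w^*=\max\Big\{\frac{K_1}{p\gamma^2},\ \frac{I(\succ)}n,\ \frac{k(\succ)}{p\gamma n}\Big\}>1.$$

The first round starts with $\|\sigma-\pi\|_1\le n^2\le Hnw$. Suppose that a round with $w\ge w^*$ starts with $\|\sigma-\pi\|_1\le Hnw$. Proposition 3 gives $\|\sigma'-\pi\|_1\le Hnw/2$. Then $\|\sigma'-\sigma\|_1\le2Hnw$, so $\sigma'$ is accepted and the invariant holds for the next width.

Let $w'$ be the first width below $w^*$. It exists because the last width is $1$. The round with width $w'$ starts with $\|\sigma-\pi\|_1\le Hnw'$. By the acceptance rule, that round and all later rounds together move $\sigma$ by at most $4Hnw'$. Thus
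$$\tau(\hat\pi,\pi)\le\|\hat\pi-\pi\|_1\le5Hnw^*.\qquad∎$$

## C. Proofs for Section 4

We first record a standard Assouad construction, which will be used twice.

**Lemma 6.** Let $1\le v\le n/2$ be an integer, and let $\gamma_0\in(0,1/2]$ satisfy $pv\gamma_0^2\le1$. Divide the positions into $\lfloor n/(2v)\rfloor$ consecutive groups of size $2v$, followed by singleton groups. Give margin $\gamma_0$ to pairs within a group and margin $1/2$ to all other pairs, always in favor of the better item. Then every estimator has $\mathbb E\tau(\hat\pi,\pi)\ge cnv$ for some ranking $\pi$.

*Proof.* Within each group of size $2v$, match every position $x$ in the lower half with position $x+v$. Assign two fixed items to each matched pair, and let an independent fair bit decide their order. There are $v\lfloor n/(2v)\rfloor\ge n/4$ bits.

Changing one bit reverses $2v-1$ pairs, all within one group. The Kullback–Leibler divergence between the two resulting laws is at most
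$$2v\cdot p\gamma_0\log\frac{1+\gamma_0}{1-\gamma_0}\le6vp\gamma_0^2\le6.$$

Let $i$ be one of the two items belonging to this bit. We always have $|\hat\pi_i-x|+|\hat\pi_i-x-v|\ge v$. Given the other bits, the expected displacement of $i$ is therefore at least $\frac v2(1-\mathrm{TV})\ge ve^{-6}/4$. Sum over the bits and apply (1). ∎

### C.1 Proof of Theorem 2

It suffices to prove the lower bound for each of the three terms separately, capped at $n^2$.

**The term $n/(p\gamma^2)$.** Apply Lemma 6 with $\gamma_0=\gamma$ and $v=\min\{\lfloor n/2\rfloor,\lfloor1/(p\gamma^2)\rfloor\}$. The total order is $\gamma$-reliable, and no adversary is needed.

This bound is at least $cn$. It also covers the cases $s=0$ below, in which the corresponding capped term is at most $4$.

**The term $I_0$.** Let $s=\min\{\lfloor n/3\rfloor,\lfloor\sqrt{I_0/2}\rfloor\}$, and take disjoint sets $S_0,S_1,S_2$ of size $s$. Fix a total order inside each set and on the remaining items. Place the remaining items below all three sets.

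For $a\in\mathbb Z/3\mathbb Z$, let $\succ_a$ in addition place $S_a$ above $S_{a+1}$ and leave $S_{a+2}$ incomparable with both. This is a partial order with $I(\succ_a)=2s^2\le I_0$. Choose any law of $Y$ for which it is $\gamma$-reliable.

In all three instances, the adversary can present the same complete tournament without harmful changes. This tournament follows the fixed orders and has $S_a$ beat $S_{a+1}$ for every $a$.

Any ranking reverses an edge in each of the $s^3$ cyclic triangles, and each edge between two of the sets lies in $s$ of them. It therefore reverses at least $s^2$ such edges. For some $a$, the expected number of violated relations of $\succ_a$ is at least $s^2/3$.

**The term $k_0/(p\gamma)$.** Let $s=\min\{\lfloor n/2\rfloor,\lfloor\sqrt{k_0/(2p\gamma)}\rfloor\}$. Consider two total orders that differ by exchanging two adjacent groups of $s$ items. Give every pair margin $\gamma$.

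The adversary marks each correct observed outcome between the two groups independently with probability $\gamma/(1+\gamma)$. Reversing all marked outcomes makes the observed outcomes between the groups fair coins. This produces the same law $P_0$ under both orders.

The adversary reverses the marked outcomes if there are at most $k_0$ of them, and otherwise does nothing. The expected number of marks is $s^2p\gamma/2\le k_0/4$. By Markov's inequality, the law of $\widetilde Y$ under either order is within total variation distance $1/4$ of $P_0$.

Each of the $s^2$ pairs between the groups is violated under exactly one of the two orders. Under $P_0$, the expected fraction violated is thus at least $1/2$ for one of them. Under that order's own law it is at least $1/4$, which gives $s^2/4$ expected violations. ∎

### C.2 Proof of Proposition 4

Take disjoint sets $L$ and $U$ of size $a$, and a set $S$ of size $s=\lceil3\gamma a\rceil\le a$. Let $n=2a+s$. Generate $Y$ with margin $\gamma$ from a total order that places $U$ above $L$.

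Let $\succ$ be the restriction of this order to $L\cup U$, with each item of $S$ incomparable with all others. Then $I(\succ)\le sn\le2\gamma n^2$ for large $a$. The adversary makes each item of $S$ lose to all of $L$ and beat all of $U$. These changes are not harmful.

By Hoeffding's inequality and a union bound, with probability at least $1-n!\,e^{-\gamma^2a^2/32}$, every ranking $\sigma$ satisfies
$$\sum_{i\in U,\ j\in L:\ \sigma_i>\sigma_j}Y_{ij}\le\tfrac54\gamma a^2.\tag{7}$$
This probability tends to one as $a\to\infty$.

Minimizing disagreements is the same as maximizing $\Phi(\sigma)=\sum_{\sigma_i>\sigma_j}\widetilde Y_{ij}$. Suppose that $\sigma$ reverses at most half of the pairs in $U\times L$. Let $\sigma'$ put $L$ on top, $S$ in the middle and $U$ at the bottom, keeping the order of $\sigma$ within each set.

Fix $x\in S$. Suppose that $\sigma$ places a fraction $\alpha$ of $L$ above $x$ and a fraction $\beta$ of $U$ below $x$. Then $\alpha\beta\le1/2$. The pairs between $x$ and $L\cup U$ contribute
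$$2a(\alpha+\beta-1)\le2a\alpha\beta\le a$$
to $\Phi(\sigma)$, and they contribute $2a$ to $\Phi(\sigma')$. Together with (7), this gives
$$\Phi(\sigma')-\Phi(\sigma)\ge sa-\tfrac52\gamma a^2>0.$$
Every maximizer therefore reverses more than $a^2/2\ge n^2/18$ pairs of $U\times L$. ∎

### C.3 Proof of Corollary 1

For the first claim, let $i\succ j$ when $\theta_i-\theta_j>\delta$. For the second, let $i\succ j$ when $\pi_i>\pi_j$ and neither item was selected by the adversary, so that $I(\succ)\le tn$.

Both relations are $\gamma$-reliable partial orders extended by $\pi$, and both have $k(\succ)=0$. Apply Theorem 1. ∎

### C.4 Proof of Corollary 2

Fix $\gamma\in(0,1/2]$, and let $i\succ j$ when $\Delta_{ij}\ge\gamma$. Moderate stochastic transitivity makes $\succ$ a partial order extended by $\pi$. It is $\gamma$-reliable and has $I(\succ)\le n\psi(\gamma)$. Theorem 1 gives
$$\mathbb E\tau(\hat\pi,\pi)\le Cn\Big(\frac1{p\gamma^2}+\psi(\gamma)\Big).$$
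The algorithm does not depend on $\gamma$, so we may take the infimum over $\gamma$. Since also $\tau\le n^2$, the upper bound follows.

For the lower bound, note that $2\le R\le n$. Apply Lemma 6 with
$$v=\lfloor R/2\rfloor,\qquad\gamma_0=\min\Big\{\frac12,\sqrt{\frac2{pR}}\Big\}.$$
The models in that lemma are moderately stochastically transitive. For $\gamma\le\gamma_0$, no pair has margin below $\gamma$. For $\gamma_0<\gamma\le1/2$, at most $nv$ pairs do. In the latter case $1/(p\gamma^2)<R/2$, so the definition of $R$ gives $\psi(\gamma)\ge R/2\ge v$.

All these models therefore belong to $\mathcal M(\psi)$. Since $v\ge R/4$, Lemma 6 gives the lower bound $cnR$. ∎
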